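# A Short Proof of a Corrected Convergence Theorem for ACFRL-2 Power Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—Vengerov, Bambos, and Berenji stated that the two critics of their ACFRL-2 algorithm converge, and that the limits give the actor the gradient direction whenever all its parameters lie on one side of the optimum. The second assertion is false, so the theorem cannot be proved at full strength. We refute it in a transmitter model for every trace parameter $\lambda\in[0,1)$, and give a short, self-contained proof of a corrected theorem. For finite ergodic state chains, linearly independent rules, and symmetric exploration of nonconstant magnitude, the critics converge under the usual step-size and moment conditions. They give the correct gradient signs if every state in which the action matters prefers the same change of power, every rule is active in such a state, and $\lambda$ is close enough to 1. The restriction on $\lambda$ cannot be dropped, and the preference condition cannot be replaced by the original hypothesis.**

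***Index Terms*—Actor-critic algorithms, counterexamples, temporal-difference learning, wireless power control.**

## I. Introduction

A wireless transmitter that buffers its packets can save power now at the price of a longer queue later. Vengerov, Bambos, and Berenji [1] proposed ACFRL-2 for learning this tradeoff, building on the actor-critic method of Konda and Tsitsiklis [2]. The algorithm trains one critic on powers above those recommended by a fuzzy rulebase, and another on powers below them.

Theorem 1 of [1] makes two assertions about a fixed actor parameter $\theta$. The first is that both critics converge. The second is that, if $\theta<\theta^*$ or $\theta>\theta^*$ componentwise for the optimal parameter $\theta^*$, the resulting gradient estimate has the correct sign in every coordinate. For convergence, the published proof invokes Tsitsiklis and Van Roy [3]. Their critic tracks the average cost of the policy being sampled, whereas an ACFRL-2 critic is given that of a different policy. For the signs, the proof compares the projected Q-functions of three policies. We know of no other proof and no earlier correction.

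**The second assertion is false, so we do not prove the theorem as stated.** We prove the first assertion directly, under a nondegeneracy condition that [3] also requires. We prove the second with two changes. The state-by-state preference for higher or lower power, which [1] infers from the position of $\theta$, becomes the hypothesis. In addition, $\lambda$ must be close to 1. Counterexamples show that neither change suffices alone.

The simplification comes from the fact that normalized rule weights sum to one. This gives the leading term of each critic's limit explicitly, with no projections or comparisons of Q-functions. The other ingredients are known. The sum-of-squares form of the temporal-difference matrix is the Dirichlet-form identity of [4] and [5], applied to average costs in [6]. The comparison of average costs is Howard's policy improvement identity [7]. Summing over blocks of step sizes is standard in stochastic approximation [8], [9]. A similar leading term, proportional to the average cost, appears in discounted temporal-difference learning [10].

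Sections II and III describe the model and the algorithm. Section IV proves the corrected theorem. Section V sets up a small transmitter model, Section VI derives the counterexamples from it, and Section VII concludes.

## II. Problem Formulation

Let $S$ be a finite state space. A rulebase with $n$ rules recommends the action $\theta^T\phi(s)$ in state $s$, where the normalized rule weights satisfy

$$\phi_i(s)\ge 0,\qquad \mathbf 1^T\phi(s)=1. \tag{1}$$

The action taken is $a=\theta^T\phi(s)+u$. Under the *full policy*, the offsets $u$ are drawn independently from a fixed symmetric law, which may be discrete or continuous. The *upper* and *lower* policies use the offsets $|u|$ and $-|u|$ instead. Put

$$m=E|u|,\qquad v=\operatorname{Var}|u|.$$

Since $\theta$ is fixed, we label actions by their offsets and write $c(s,u)$ for the expected one-step cost. The stationary state distribution, stationary expectation, and average cost are $\pi,E,\rho$ for the full policy and $\pi_\pm,E_\pm,\rho_\pm$ for the other two. With $s'$ denoting the next state, the differential costs of the full policy satisfy

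$$Q(s,u)=c(s,u)-\rho+E[V(s')\mid s,u],\qquad V(s)=E[Q(s,u)\mid s]. \tag{2}$$

Define the features and the gradient vector by

$$\psi(s,u)=u\,\phi(s),\qquad G=E[\psi Q].$$

Up to positive factors, these are the expressions (22) and (9) of [1]. For Gaussian offsets of variance $\sigma^2$, the score function is $\psi/\sigma^2$, so $G=\sigma^2\nabla\rho$.

## III. ACFRL-2 Algorithm

The first phase of ACFRL-2 produces an estimate $\hat\rho$ of $\rho$. We allow $\hat\rho$ to be any fixed number. The second phase runs the recursion

$$r_{t+1}=r_t+\alpha_t z_t\big(c_t-\hat\rho+(\psi_{t+1}-\psi_t)^Tr_t\big),\qquad z_t=\sum_{k=0}^t\lambda^k\psi_{t-k} \tag{3}$$

on one trajectory of the upper policy and, separately, on one of the lower policy. Here $c_t=c(s_t,u_t)$ and $\psi_t=\psi(s_t,u_t)$. As in the analysis of [1], both trajectories continue indefinitely. We denote the limits by $r_+$ and $r_-$.

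The third phase samples the full policy and estimates $Q$ by $\psi^Tr_+$ when $u>0$ and by $\psi^Tr_-$ when $u<0$. By symmetry, the actor's mean gradient estimate is

$$D=\tfrac12\,E[u^2]\,E[\phi\phi^T]\,(r_++r_-), \tag{4}$$

and the actor moves along $-D$. The "gradient direction" claim, which is equation (21) of [1], reads

$$\operatorname{sgn}D_i=\operatorname{sgn}G_i,\qquad i=1,\dots,n. \tag{5}$$

## IV. Convergence Properties of ACFRL-2

We use four assumptions.

A0) The step sizes are deterministic and positive, $\sum\alpha_t=\infty$, $\sum\alpha_t^2<\infty$, and $0\le\lambda<1$.

A1) The state chain is irreducible and aperiodic under each of the three policies.

A2) The functions $\phi_1,\dots,\phi_n$ are linearly independent on $S$.

A3) $E[u^4]<\infty$, $|c(s,u)|\le C(1+|u|)$, and $v>0$.

Throughout, $C$ denotes a constant that may change from line to line. The moment and growth bounds in A3 are automatic for finitely many actions. The condition $v>0$ says that the features of a one-sided policy do not span the constants. Thus the appeal to [3] in [1] needs these assumptions too.

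The only outside fact used in the proof is geometric mixing. The $k$-step distributions of a finite irreducible aperiodic chain are within $C\gamma^k$ of the stationary distribution, for some $\gamma<1$ [11, Theorem 4.9].

To express a preference for higher or lower power in state $s$, let

$$\Delta_j(s)=E\big[\,|u|^j\big(Q(s,|u|)-Q(s,-|u|)\big)\,\big|\,s\big],\qquad j=0,1.$$

Call $\theta$ *underpowered* if in each state $\Delta_0$ and $\Delta_1$ are both negative or both zero, and each rule has positive weight in some state where they are negative. Define *overpowered* by reversing the signs.

In particular, $\theta$ is underpowered if $Q(s,u)<Q(s,-u)$ for all $s$ and all $u>0$. This is the preference that [1] infers from $\theta<\theta^*$ and then applies to the projection of $Q$. Our definition also admits states in which the action is irrelevant, such as an empty buffer.

*Theorem 1:* Fix $\theta$ and $\hat\rho$, and assume A0–A3.

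1) The two critics converge almost surely to deterministic vectors $r_+$ and $r_-$.

2) As $\lambda\uparrow1$,

$$D=\frac{m\,E[u^2]}{2v}\cdot\frac{\rho_+-\rho_-}{1-\lambda}\,E[\phi]+O(1). \tag{6}$$

3) If $\theta$ is underpowered or overpowered, there is $\lambda_0<1$, depending on $\theta$ and the model, such that (5) holds for all $\lambda\in(\lambda_0,1)$.

*Proof:* Steps 1–3 study the equilibria of (3), and Step 4 shows that they are its limits. For either one-sided policy, the equilibrium equation is $Ar=d$, where

$$A=\sum_{k\ge0}\lambda^kE_\pm[\psi_0(\psi_k-\psi_{k+1})^T],\qquad d=\sum_{k\ge0}\lambda^kE_\pm[\psi_0(c_k-\hat\rho)].$$

*Step 1: Invertibility.* For $x\in R^n$, put $y_k=x^T\psi_k$. Summation by parts and stationarity give

$$x^TAx=\frac{1-\lambda}{2}\sum_{k\ge1}\lambda^{k-1}E_\pm[(y_k-y_0)^2]\ \ge\ \frac v2\,E_\pm[(x^T\phi)^2]\ \ge\ \kappa|x|^2. \tag{7}$$

The first inequality holds because $y_k$ has conditional variance $v\,(x^T\phi(s_k))^2$ given $y_0$ and $s_k$. The second holds by A1 and A2, with $\kappa>0$ independent of $\lambda$. Hence $|A^{-1}|\le1/\kappa$, and we define $r_\pm=A^{-1}d$.

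*Step 2: The leading term.* By (1), $\psi_k^T\mathbf 1=u_k$. For $k\ge1$, $u_k$ is independent of $\psi_0$. So only the term $k=0$ contributes to $A\mathbf 1$, and

$$A\mathbf 1=v\,E_\pm[\phi].$$

Splitting each expectation in $d$ into a product of means and a covariance gives

$$d=\pm\frac{m(\rho_\pm-\hat\rho)}{1-\lambda}E_\pm[\phi]+g_\pm,\qquad g_\pm=\sum_{k\ge0}\lambda^k\operatorname{Cov}_\pm(\psi_0,c_k).$$

Therefore

$$r_\pm=\pm\frac{m(\rho_\pm-\hat\rho)}{(1-\lambda)v}\,\mathbf 1+A^{-1}g_\pm. \tag{8}$$

By mixing and (7), the last term is bounded uniformly in $\lambda$. Substitute (8) into (4). The constant $\hat\rho$ cancels and $E[\phi\phi^T]\mathbf 1=E[\phi]$, which gives (6).

*Step 3: The signs.* Averaging (2) under a one-sided policy gives $E_\pm[Q-V]=\rho_\pm-\rho$. By the symmetry of the offsets,

$$\rho_\pm-\rho=\pm\tfrac12E_\pm[\Delta_0(s)],\qquad G=\tfrac12E[\phi(s)\Delta_1(s)]. \tag{9}$$

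If $\theta$ is underpowered, it follows that $\rho_+<\rho<\rho_-$ and that every $G_i$ is negative. Every $E[\phi_i]$ is positive, so (6) makes every $D_i$ negative for $\lambda$ near 1. The overpowered case is symmetric.

*Step 4: Convergence.* Fix $\lambda$ and a one-sided policy. Since $\pi_\pm$ has full support, it suffices to start the chain from $\pi_\pm$. The error $x_t=r_t-r_\pm$ satisfies $x_{t+1}=x_t+\alpha_t(e_t-A_tx_t)$, where

$$A_t=z_t(\psi_t-\psi_{t+1})^T,\qquad e_t=z_t(c_t-\hat\rho)-A_tr_\pm.$$

The means of $A_t$ and $e_t$ tend to $A$ and $0$. Also $|A_t|+|e_t|\le K_t$, where

$$K_t=\sum_{k=0}^t\lambda^k|\psi_{t-k}|\,\big(|c_t-\hat\rho|+(1+|r_\pm|)\,|\psi_t-\psi_{t+1}|\big)$$

has bounded mean.

Let $Y_t$ be $K_t$ or an entry of $A_t$ or $e_t$. Then $Y_t=\sum_{k\le t}\lambda^kY_{t,k}$, where $Y_{t,k}$ involves only the times $t-k$, $t$, and $t+1$. By A3, the second moments of the $Y_{t,k}$ are uniformly bounded. Mixing therefore gives

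$$|\operatorname{Cov}_\pm(Y_{t,k},Y_{t+j,k})|\le C\gamma^{\max(j-k-2,\,0)},$$

and the sum of these bounds over $j\ge0$ is at most $C(k+1)$. Using $2\alpha_t\alpha_{t'}\le\alpha_t^2+\alpha_{t'}^2$ for each $k$, and then Minkowski's inequality over $k$, we get for every finite time interval $J$

$$\operatorname{Var}_\pm\sum_{t\in J}\alpha_tY_t\le C\Big(\sum_{k\ge0}\lambda^k\sqrt{k+1}\Big)^2\sum_{t\in J}\alpha_t^2. \tag{10}$$

Fix a small $h>0$. Divide all sufficiently late times into consecutive blocks $J$ with $h_J=\sum_J\alpha_t\in[h,2h]$. The variances (10) are summable over the blocks, so the centered block sums tend to zero almost surely. On all late blocks, with $C$ independent of $h$,

$$\Big|\sum_J\alpha_tA_t-h_JA\Big|\le h^2,\qquad\Big|\sum_J\alpha_te_t\Big|\le h^2,\qquad\sum_J\alpha_tK_t\le Ch.$$

Let $x$ and $x'$ be the errors at the start of such a block and of the next one. Since $|x_{t+1}-x_t|\le\alpha_tK_t(1+|x_t|)$, we have $1+|x_t|\le e^{Ch}(1+|x|)$ throughout the block, and hence $|x_t-x|\le Ch(1+|x|)$. Summing the recursion over the block and using (7) gives, for small $h$,

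$$|x'|\le|x-h_JAx|+Ch^2(1+|x|)\le(1-\kappa h/2)\,|x|+Ch^2.$$

Thus $\limsup_t|x_t|\le Ch$ almost surely. Letting $h\to0$ along a sequence proves part 1). **Q.E.D.**

The condition $v>0$ cannot be omitted from part 1). With one rule and $u=\pm1$, the increments in (3) are $\alpha_tz_t(c_t-\hat\rho)$ with $z_t\to\pm1/(1-\lambda)$. The block estimate (10) then shows that the critic diverges whenever $\hat\rho\ne\rho_\pm$.

## V. Counterexample Setup

We take the transmitter of [1] with buffer size 1 and arrival probability $1/2$. The overflow cost is 100, and the power cost factor and transmission noise are 1, as in the experiments of [1]. The interference $I$ is drawn independently in each slot, uniformly from $\{1,\dots,n\}$, where $n$ is 1 or 2. Rule $i$ has weight 1 when $I=i$ and weight 0 otherwise. The offsets are Gaussian with variance $\sigma^2$.

The state is $(b,I)$, where $b\in\{0,1\}$ is the backlog. An empty transmitter is idle. A nonempty one uses power $p=\max(a,0)$ and fails with probability $q=e^{-p/I}$. Packets arrive at the end of the slot. Thus

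$$c=b(1+p+50q),\qquad \Pr(b'=1\mid b,I,u)=\tfrac12(1+bq). \tag{11}$$

Assumptions A1–A3 hold whenever $\theta>0$.

Let a bar denote the average over $I$ and the offset. By (11), the stationary probability of $b=1$ is $1/(2-\bar q)$, and so

$$\rho+50=\frac{101+\bar p}{2-\bar q}. \tag{12}$$

The same formula, with one-sided averages, gives $\rho_\pm$. Equation (2) at $b=0$ gives $\bar V(1)-\bar V(0)=2\rho$, whence

$$Q=\bar V(0)+b\big(1+p+(50+\rho)q\big). \tag{13}$$

To locate the optimum, let $F(\theta)$ be the value of $\rho$ at $\sigma=0$. For $\theta_i>0$,

$$\frac{\partial F}{\partial\theta_i}=\frac{1-(50+F)e^{-\theta_i/i}/i}{n(2-\bar q)}. \tag{14}$$

The function $F$ depends only on the positive parts of the coordinates. It decreases when a coordinate moves up from 0, and it tends to infinity when a coordinate tends to $+\infty$. So outside some compact subset of the open positive orthant, $F$ exceeds its minimum by a fixed margin.

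Since $p$ and $q$ are 1-Lipschitz in $a$, (12) shows that $(\rho+50)/(F+50)\to1$ uniformly in $\theta$ as $\sigma\to0$. For small $\sigma$, global minimizers of $\rho$ therefore exist and lie in that compact set. We let $\theta^*$ be any of them.

When $n=1$ and $\theta>0$, $F'(\theta)$ has the sign of $2e^\theta-102-\theta$. This changes from negative to positive at a single point $\theta^\circ$. Hence $\theta^*\to\theta^\circ$ as $\sigma\to0$.

## VI. Results and Discussion

*Theorem 2:* In the model of Section V, the following hold for every $\hat\rho$, including $\hat\rho=\rho$.

1) Let $n=1$. For every $\lambda\in[0,1)$, there are $\sigma>0$ and an underpowered $\theta<\theta^*$ such that $G<0<D$.

2) Let $n=2$. For every sufficiently small $\sigma>0$, there are parameters $\theta>\theta^*$, arbitrarily far from $\theta^*$, such that $D_1<0<G_1$ for all $\lambda$ sufficiently close to 1.

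*Proof:* 1) Here $\psi=u$ and $A=v$. Put $w=1+\bar p+50\bar q$. Under either one-sided policy, (11) gives

$$\operatorname{Cov}(u_0,c_0)=\frac{\operatorname{Cov}(u,p+50q)}{2-\bar q},\qquad \operatorname{Cov}(u_0,c_k)=\frac w2\Big(\frac{\bar q}2\Big)^{k-1}\frac{\operatorname{Cov}(u,q)}{2-\bar q}\quad(k\ge1).$$

Fix $\theta>0$ and let $\sigma\to0$. By dominated convergence, $\operatorname{Cov}(u,p)/v\to1$ and $\operatorname{Cov}(u,q)/v\to-e^{-\theta}$. Summing the geometric series yields

$$\frac{g_\pm}{v}\to H(\theta)=\frac{1}{2-\bar q}\left[1-\Big(50+\frac{\lambda w}{2-\lambda\bar q}\Big)\bar q\right],$$

where now $\bar q=e^{-\theta}$ and $w=1+\theta+50e^{-\theta}$. This expression decreases strictly in $\lambda$, and by (14) it equals $F'(\theta)$ at $\lambda=1$. Thus $H>F'$.

By (12), $\rho_\pm=F(\theta)\pm mF'(\theta)+o(\sigma)$. The ratio $m^2/v$ does not depend on $\sigma$, so (4) and (8) give

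$$\frac{D}{E[u^2]}\to H(\theta)+\frac{m^2}{(1-\lambda)v}F'(\theta). \tag{15}$$

The right side is continuous in $\theta$, and it is positive at $\theta^\circ$, where $F'=0$. Fix $\theta\in(\theta^\circ/2,\theta^\circ)$ at which it is still positive. For small $\sigma$ we then have $D>0$ and $\theta<\theta^*$.

By (13), $\Delta_0=\Delta_1=0$ when $b=0$, while for $b=1$

$$\Delta_j/E[|u|^{j+1}]\to2\big(1-(50+F(\theta))e^{-\theta}\big)<0,\qquad j=0,1.$$

So for small $\sigma$ the parameter $\theta$ is underpowered, and $G<0$ by (9).

2) Fix a small $\sigma$, fix $\theta_2$ above the second coordinate of every minimizer, and let $\theta_1\to\infty$. Under each of the three policies,

$$\bar p/\theta_1\to\tfrac12,\qquad \bar q\to q^\infty=\tfrac12E\big[e^{-\max(\theta_2+u,\,0)/2}\big],$$

with $u$ drawn from that policy. By (12), its average cost is asymptotic to $\theta_1/(4-2q^\infty)$. The upper policy has a strictly smaller $q^\infty$ than the lower one, so $\rho_+<\rho_-$ for large $\theta_1$. By (6), $D_1<0$ for $\lambda$ near 1.

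In the state $(b,I)=(1,1)$, the $q$-term of (13) contributes at most $(50+\rho)e^{-\theta_1}E[|u|e^{|u|}]$ to $|\Delta_1|$, and this tends to 0. The contribution of the $p$-term to $\Delta_1$ tends to $2E[u^2]>0$. Hence $G_1>0$ for large $\theta_1$, by (9). **Q.E.D.**

Part 1) does not depend on having a continuum of actions. Take as actions the points $\theta+\sigma(j+\frac12)$, with $j$ an integer, that lie in $[0,2\theta]$. Let the policy with parameter $\theta'$ choose $a$ with probability proportional to $e^{-(a-\theta')^2/2\sigma^2}$. At $\theta'=\theta$ this is a symmetric mass function with full support and score $u/\sigma^2$.

As $\sigma\to0$, the moments of $|u|/\sigma$ converge to those of a nonconstant lattice variable whose law does not depend on $\theta$. So (15) holds with the limiting value of $m^2/v$. Uniformly in $\theta'$, the mean distance from the action to the point of $[0,2\theta]$ nearest $\theta'$ tends to zero. Since $\theta^\circ<2\theta$, we again have $\theta^*\to\theta^\circ$, and the rest of the proof is unchanged.

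The two examples locate two separate gaps in [1]. In part 1), the projection of $Q$ on the features is $Gu/E[u^2]$, so the sign relations (24) of [1] hold. The comparison (29) of [1] would then force $r_+<0$ and $r_-<0$, which contradicts $D>0$. That comparison is therefore false. The cause is the discounting of future benefits in $g_\pm$, a bias familiar from Baxter and Bartlett [12].

In part 2), (13) shows that $\Delta_1\to-\infty$ in the state $(1,2)$, so $G_2<0<G_1$ although $\theta>\theta^*$. Wasting power at one interference level makes it worthwhile to spend more at the other, in order to clear the buffer. The position of $\theta$ relative to $\theta^*$ thus does not determine which change of power a state prefers.

These examples do not contradict the simulations in [1], which use a larger buffer and a different rulebase. Nor does Theorem 1 assert that the value $\lambda=0.95$ used there exceeds $\lambda_0$.

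## VII. Conclusion

Under A0–A3, both ACFRL-2 critics converge, and the identity $A\mathbf 1=vE_\pm[\phi]$ gives the leading term of their limits. If the upper and lower policies have different average costs and $\lambda$ is close enough to 1, the mean actor update moves every parameter toward the cheaper of the two. This update has the signs of the negative gradient when the actor is underpowered or overpowered. The original hypothesis, that all parameters lie on one side of the optimum, does not guarantee the correct signs for any $\lambda\in[0,1)$.

## References

[1] D. Vengerov, N. Bambos, and H. R. Berenji, "A fuzzy reinforcement learning approach to power control in wireless transmitters," *IEEE Trans. Syst., Man, Cybern. B*, vol. 35, no. 4, 2005, doi: 10.1109/TSMCB.2005.846001.

[2] V. R. Konda and J. N. Tsitsiklis, "Actor-critic algorithms," *Adv. Neural Inf. Process. Syst.*, vol. 12, pp. 1008–1014, 1999.

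[3] J. N. Tsitsiklis and B. Van Roy, "Average cost temporal-difference learning," *Automatica*, vol. 35, no. 11, pp. 1799–1808, 1999.

[4] Y. Ollivier, "Approximate temporal difference learning is a gradient descent for reversible policies," arXiv preprint, 2018.

[5] R. Liu and A. Olshevsky, "Temporal difference learning as gradient splitting," in *Proc. Int. Conf. Machine Learning*, 2021.

[6] H. Tian, Z. Chen, I. Ch. Paschalidis, and A. Olshevsky, "Bridging the gap between average and discounted TD learning," arXiv:2605.02103, 2026.

[7] R. A. Howard, *Dynamic Programming and Markov Processes*. Cambridge, MA: MIT Press, 1960.

[8] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. New York: Springer, 1978.

[9] H. Walk and L. Zsidó, "Convergence of the Robbins-Monro method for linear problems in a Banach space," *J. Math. Anal. Appl.*, vol. 139, no. 1, pp. 152–177, 1989.

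[10] J. N. Tsitsiklis and B. Van Roy, "On average versus discounted reward temporal-difference learning," *Mach. Learn.*, vol. 49, pp. 179–191, 2002.

[11] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. Providence, RI: Amer. Math. Soc., 2017.

[12] J. Baxter and P. L. Bartlett, "Infinite-horizon policy-gradient estimation," *J. Artif. Intell. Res.*, vol. 15, pp. 319–350, 2001.
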